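# μP Networks with Power Activations Diverge at Every Fixed Learning Rate, with a Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal Update Parameterization (μP) is designed so that one base learning rate serves all widths. For two-layer quadratic networks, recent work shows that width $m$ tracks the infinite-width limit to within $\widetilde O(m^{-1/2})$ over any fixed number of steps. We ask whether this limit can learn its target. We consider the activation $z^k$ with $k\ge2$, Gaussian initialization, polynomial targets, and online SGD on inputs with a bounded density. At every learning rate $\eta>0$ and in every input dimension, the loss of the limit diverges almost surely. For small $\eta$, divergence begins after $\frac{2}{k-1}\log_k(1/\eta)+O(1)$ steps, and until then the output stays near zero. Finite networks diverge whenever $\eta\ge m^{-(k-1)/(k+1)+\epsilon}$. For scalar inputs and realizable targets, the critical learning rate has exact order $m^{-(k-1)/(k+1)}$, which is $m^{-1/3}$ for quadratic networks. In that setting, clipping the initialization restores a width-independent learning rate and gives an $O(m^{-1/2})$ error uniformly over training.

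## 1 Introduction

Large models are often configured by experiments on small ones. The usual justification is μP (Yang & Hu, 2021; Yang et al., 2021): networks of different widths with the same base learning rate approximate one infinite-width trajectory. This has recently been made quantitative. Anonymous (2026) proves a high-probability $\widetilde O(m^{-1/2})$ bound for several scalar-input models, including the two-layer quadratic network. Wen et al. (2026) prove rates of learning-rate transfer for polynomial networks. Both results fix the number of steps before the width grows.

The analysis of Anonymous (2026) raises a question about the limit itself. After $t$ steps, a neuron of the limiting quadratic network is a polynomial of degree $2^t$ in its Gaussian initial value. The output therefore depends on increasingly remote parts of the Gaussian tail. *Does this trajectory fit the data when the learning rate is small enough? If not, which learning rates can a network of width $m$ use?*

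Large Gaussian moments alone do not settle this. Every update is multiplied by the residual, which could shrink or change sign in time to stop the growth, and large neurons could cancel in the output. We rule out both effects by viewing one SGD step as a polynomial in the fresh input and applying anti-concentration. Our contributions are as follows.

- **The limit diverges at every learning rate.** This holds for every power $k\ge2$ and every input dimension, even with noiseless realizable labels. We locate the onset to within a bounded number of steps.
- **The critical learning rate decays polynomially in the width.** We prove divergence above $m^{-(k-1)/(k+1)+\epsilon}$ in every dimension. For scalar inputs we prove a matching convergence theorem and remove the $\epsilon$.
- **Clipping the initialization restores transfer.** In the scalar model, it gives convergence at a width-independent learning rate and a finite-width bound with no dependence on the horizon.

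## 2 Related Work

**Maximal Update Parameterization and Transfer.** The closest work is Anonymous (2026). Besides its fixed-horizon bound, it gives two linear examples at specially chosen learning rates. One has exponential error amplification, and the other has a time-uniform bound. Learning-rate transfer has been proved for linear networks at fixed horizons (Hayou, 2025), for shallow linear networks at growing horizons (Sakai & Imaizumi, 2026), and for polynomial networks at fixed horizons (Wen et al., 2026). We show that for power activations, no fixed learning rate survives at all widths once the horizon is unrestricted. Table 1 gives a comparison.

**Mean-Field Dynamics.** Standard mean-field theory restricts the growth of the features (Mei et al., 2018; Chizat & Bach, 2018). Petit et al. (2026) allow sub-Gaussian initialization when feature gradients grow at most linearly, which excludes our models. Glasgow et al. (2025, Section 5.3) observe that homogeneous activations let an infinite network amplify neurons too rare to occur at polynomial width. Races won by the best-initialized neuron appear in Ge et al. (2021) and Ren et al. (2025). We use such a race to determine the admissible step size. Time-uniform bounds based on the accumulated residual appear in Glasgow & Bruna (2026) and Wang & Yang (2026), and the last step in the proof of Theorem 6.1 follows that principle.

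**Divergence of Euler Schemes.** Hutzenthaler et al. (2011; 2013) showed that doubly exponential growth on a Gaussian tail event makes the moments of explicit Euler schemes diverge under superlinear drift. Dos Reis et al. (2022) observed a related "particle corruption" in interacting systems. Theorem 4.1 uses the same comparison between growth and tail probability. The additional difficulty here is the feedback through the residual.

## 3 Preliminaries and Notations

**Computation Model.** Fix integers $d\ge1$ and $k\ge2$, and put
$$\nu:=\frac{k+1}{k-1}.$$
A neuron is $w=(U,V)\in\mathbb R^d\times\mathbb R$, with output $h_\xi(w):=V\langle U,\xi\rangle^k$. Under μP, SGD on the square loss with base learning rate $\eta$ is
$$w_{t+1}=w_t+\eta\,r_t(\xi_t)\nabla h_{\xi_t}(w_t),\qquad r_t:=y-g_t,\qquad g_t(\xi):=\int h_\xi(w_t)\,d\rho(w_0).\tag{1}$$

At width $m$, $\rho$ is the empirical measure of $m$ independent standard Gaussian vectors $w_{0,\alpha}$. At infinite width, $\rho=\mathcal N(0,I_{d+1})$, and we write $\bar g_t,\bar r_t$. For $d=1$ and $k=2$, these are the quadratic network of Anonymous (2026) and its Tensor Program limit. We use the following conventions.

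1. The inputs $\xi_t$ are i.i.d., independent of the initialization, and have a bounded density on the unit ball $\mathbb B$.
2. The target $y$ is a polynomial, and $\Phi(w):=\mathbb E[y(\xi)h_\xi(w)]$ is not identically zero. This holds for every nonzero target that the network can represent.
3. We write $\|f\|:=\sup_{\mathbb B}|f|$ and $H(w):=|V||U|^k=\sup_{\xi\in\mathbb B}|h_\xi(w)|$. Note that $|\nabla h_\xi(w)|\le(k+1)|w|^k$.
4. A run **explodes** if $\liminf_{t\to\infty}k^{-t}\log\|r_t\|>0$. Residuals have bounded degree, so the population loss is comparable to $\|r_t\|^2$.
5. $\mathcal F_t$ is generated by the initialization and $\xi_0,\dots,\xi_{t-1}$. Constants may depend on $d,k,y$ and the input law, but not on $m,\eta,t$. "With high probability" means with probability tending to one as $m\to\infty$.

## 4 Theoretical Results on the Stability of μP

We first describe the infinite-width limit, then finite networks in any dimension, and finally the exact threshold for scalar inputs.

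**Theorem 4.1 (The limit diverges at every learning rate).** *For every $\eta>0$, the infinite-width run explodes almost surely. Put $t_\eta:=\frac{2}{k-1}\log_k(1/\eta)$. There are $C,\eta_0>0$, and a constant $C_\delta$ for each $\delta\in(0,1)$, such that for $\eta\le\eta_0$:*

1. *$\|\bar g_t\|\le C\eta t$ for all $t\le t_\eta-C$;*
2. *with probability at least $1-\delta$, $\|\bar r_t\|\ge\exp(k^t)$ for all $t\ge t_\eta+C_\delta$.*

**Remark.** For quadratic networks, halving the learning rate postpones divergence by only about two steps. The output passes from $O(\eta\log(1/\eta))$ to at least $\exp(\eta^{-2})$ in a bounded number of steps.

**Theorem 4.2 (Divergence at finite width).** *Fix $0<\gamma<\frac{k-1}{k+1}$. If $\eta_m\ge m^{-\gamma}$, the width-$m$ run explodes with high probability. In particular, this holds for every width-independent learning rate.*

**Theorem 4.3 (Sharp threshold for scalar inputs).** *Let $d=1$ and $y(\xi)=\beta\xi^k$ with $\beta\ne0$. Define*
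$$t_*:=\frac{(k+1)^{(k-1)/2}}{(k-1)\,k^{k/2}\,|\beta|\,\mathbb E[\xi^{2k}]}\cdot\frac{1}{\eta_m(2\log m)^{(k-1)/2}}.$$
*There is $c_*>0$ such that, for each fixed $\epsilon\in(0,1)$, the following hold with high probability.*

1. *If $m\eta_m^\nu\to\infty$, the run explodes.*
2. *If $m\eta_m^\nu\le c_*$, the weights converge, $g_t\to y$, and $\|r_t\|\le\epsilon$ for all $t\ge(1+\epsilon)t_*$.*
3. *If $m\eta_m^\nu=O(1)$, then $\|g_t\|\le\epsilon$ for all $t\le(1-\epsilon)t_*$.*

**Remark (Wider is slower).** For $k=2$, avoiding explosion with probability bounded away from zero requires $\eta_m=O(m^{-1/3})$. At the best such learning rate, halving the residual takes $\Theta(m^{1/3}/\sqrt{\log m})$ steps.

**Remark (Fixed-horizon bounds).** Fix a small $\eta$, with $k=2$ and $m=\lfloor c_*\eta^{-3}\rfloor$. With probability close to one, the finite network converges while its limit explodes. Their distance at step $T\ge t_\eta+C$ is then at least $\exp(2^T)-2|\beta|$. The bound of Anonymous (2026, Theorem 4.1) therefore cannot be made singly exponential in $T$ by reducing the learning rate.

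## 5 Key Techniques and Proof Sketch

### 5.1 Key Challenges

The neurons share one residual, which changes sign when the output overshoots, so there is no global monotonicity. When $\eta$ is polynomially small, no neuron is unstable initially. We must show that one becomes unstable before the others fit the target. These events lie beyond the reach of fixed-horizon concentration.

### 5.2 Proof Sketch for Divergence

The next state is a polynomial of bounded degree in $\xi_t$, and it equals the current state at $\xi_t=0$. Anti-concentration shows that the residual can lose only a constant factor per step, on average on the logarithmic scale. The same argument shows that a large $H(w)$ is roughly raised to the power $k$. For $S_t:=\log[(\eta\|r_t\|)^\nu H(w_t)]$, this gives
$$S_{t+1}\ge kS_t-Z_t,\qquad Z_t\ge0,\qquad \mathbb E[Z_t\mid\mathcal F_t]\le C.$$

Once $S_t$ is large, it grows like $k^t$. Positivity of the tangent kernel transfers this growth to the output. Thus one neuron with $H\gg\eta^{-\nu}$ forces explosion, provided the residual is still of order one (Appendix C).

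The Gaussian limit contains such neurons from the start. At finite width, successive extreme neurons each have a fixed chance of reaching this size (Appendix D).

### 5.3 Proof Sketch for the Sharp Threshold

For scalar inputs, all neurons follow Euler discretizations of one ODE with a common clock. The two smallest blow-up times are separated by much more than the discretization error, so one neuron runs ahead. It fits the target when $H\asymp m$, and it triggers explosion when $H\gg\eta^{-\nu}$. The quantity $m\eta^\nu$ decides which happens first (Appendix E).

## 6 Cross-Width Stability under Clipped Initialization

Theorem 4.3 gives a direct failure of small-to-large transfer. Suppose $m_s\to\infty$ and $m_l/m_s\to\infty$. At the common learning rate $(c_*/m_s)^{1/\nu}$, the proxy of width $m_s$ converges and the target of width $m_l$ explodes. Removing the Gaussian tail repairs this.

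**Theorem 6.1 (Time-uniform transfer).** *In the setting of Theorem 4.3, fix $B>0$ and replace each $w_0$ by $w_0\min\{1,B/|w_0|\}$, at both finite and infinite width. There are $\eta_0,c,C>0$, depending also on $B$, such that the following holds for all $\eta\le\eta_0$, $m\ge1$ and $\delta\in(0,1)$. Almost surely $\bar g_t\to y$. With probability at least $1-\delta-Ce^{-cm}$, also $g_t\to y$ and*
$$\sup_{t\ge0}\|g_t-\bar g_t\|\le C\sqrt{\log(2/\delta)/m}.$$

**Remark.** Only the initialization is clipped, and the SGD updates are unchanged. Two widths $m_s\le m_l$ trained on the same inputs then agree to order $m_s^{-1/2}$ at all times. The proof is in Appendix F.

## 7 Conclusion

For power activations with Gaussian initialization, the μP limit exists at every step but diverges at every learning rate. Finite networks need a learning rate that decays polynomially with width, and for scalar inputs its exact order is $m^{-(k-1)/(k+1)}$.

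**Limitations.** The divergence theorems hold in every fixed dimension, but convergence and the clipping result are proved only for scalar inputs. We treat plain online SGD and do not cover squared ReLU, deeper networks, adaptive optimizers or full-batch training. Some assumption on the inputs is necessary. If $d=1$, $k=2$, $\xi_t\equiv1$ and $7\eta+12\beta^2\eta^3=1$, the limit fits $\beta\xi^2$ exactly in one step. The width threshold is asymptotic, and we report no experiments.

## A Comparison with Prior Work

Table 1: Closest guarantees.

| Work | Setting | Guarantee |
|---|---|---|
| Anonymous (2026) | Scalar-input quadratic network | $\widetilde O(m^{-1/2})$ error at a fixed horizon |
| Wen et al. (2026) | Polynomial μP networks | Learning-rate transfer at a fixed horizon |
| Sakai & Imaizumi (2026) | Shallow linear networks | Transfer at growing horizons |
| Petit et al. (2026) | Linearly growing feature gradients | Well-posed mean-field flow |
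| Hutzenthaler et al. (2011; 2013) | Euler schemes without interaction | Divergence of moments |
| This work | Two-layer μP, activation $z^k$ | Divergence at every fixed rate; sharp critical rate for $d=1$ |

## B Technical Lemmas

**Lemma B.1 (Polynomial tools).** *Fix a degree bound $D$ for polynomials on $\mathbb R^d$.*

1. *Scalar polynomials satisfy $\|fg\|\ge c\|f\|\|g\|$.*
2. *A nonzero polynomial $F$ with values in a normed space satisfies $\mathbb E\log(\|F\|/|F(\xi)|)\le C$.*

*Proof.* For part 1, $\|fg\|$ is continuous and positive on the compact set $\|f\|=\|g\|=1$.

For part 2, compose $F$ with a norm-one functional to get a scalar polynomial $f$ with $|f|\le|F|$ and $\|f\|=\|F\|$. The Remez inequality of Brudnyi & Ganzburg (1973) states that, for measurable $E\subseteq\mathbb B$ of positive volume,
$$\|f\|\le\big(4d\operatorname{vol}\mathbb B/\operatorname{vol}E\big)^D\sup_E|f|.$$
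Take $E=\{|f|\le e^{-u}\|f\|\}$. The input density is bounded, so $\mathbb P(\xi\in E)\le Ce^{-u/D}$. Integrate over $u\ge0$. □

Let $\phi_s$ be the flow of $\dot x=\nabla\Phi(x)$, and let $\omega_*$ maximize $\Phi$ on the unit sphere. Since $\Phi$ is nonzero and odd in $V$, we have $\Phi(\omega_*)>0$. Put $T_\Phi:=[(k^2-1)\Phi(\omega_*)]^{-1}$. Euler's identity gives $\frac{d}{ds}|x|=(k+1)\Phi(x)/|x|$, and hence
$$|\phi_s(x)|^{1-k}\ge|x|^{1-k}-s/T_\Phi.\tag{2}$$
The ray through $\omega_*$ is invariant, and equality holds on it.

**Lemma B.2 (Averaging).** *Given $R,s_*>0$ and $\epsilon\in(0,1)$, there are $\delta,C>0$ with the following property. For $0<\Delta\le\delta$ and $n=\lfloor s_*/\Delta\rfloor$, there is an event of probability at least $1-C\Delta$, determined by $\xi_0,\dots,\xi_{n-1}$, on which the following implication holds for all sequences simultaneously. If $t\le n$, $\sup_{s\le s_*}|\phi_s(x_0)|\le R$, and*
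$$x_{i+1}=x_i+\Delta\,(y(\xi_i)-e_i)\nabla h_{\xi_i}(x_i),\qquad|e_i|\le\delta\quad(i<t),$$
*then $|x_t-\phi_{t\Delta}(x_0)|\le\epsilon$.*

*Proof.* The polynomial vector fields $E_i:=y(\xi_i)\nabla h_{\xi_i}-\nabla\Phi$ are i.i.d. and centered, with bounded coefficients. Put $M_t:=\Delta\sum_{i<t}E_i$. By Kolmogorov's inequality, all coefficients of $M_0,\dots,M_n$ are at most $\delta$ in absolute value, except with probability $O(\Delta/\delta^2)$.

Work on this event and induct on $t$. For $i<t$ we have $|x_i|\le R+1$, so $|x_{i+1}-x_i|=O(\Delta)$. Summation by parts gives
$$\Delta\sum_{i<t}E_i(x_i)=M_t(x_t)-\sum_{i<t}\big[M_{i+1}(x_{i+1})-M_{i+1}(x_i)\big]=O(\delta).$$
Thus $x_t=x_0+\Delta\sum_{i<t}\nabla\Phi(x_i)+O(\delta)$. The sampled flow satisfies the same relation with error $O(\Delta)$. Gronwall's inequality bounds their distance by $O(\delta)$, which is at most $\epsilon$ for small $\delta$. □

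## C Explosion Criterion and the Infinite-Width Limit

**Lemma C.1 (Explosion criterion).** *Consider (1) at finite or infinite width. Let $\tau$ be a stopping time and $\Lambda\ge1$. Let $N$ be an $\mathcal F_\tau$-measurable bounded set of initial neurons with $\rho(N)>0$. Suppose that $\tau<\infty$ and*
$$(\eta\|r_\tau\|)^\nu H(w_\tau)\ge e^\Lambda\qquad\text{for all }w_0\in N.$$
*Then, with conditional probability at least $1-C/\Lambda$,*
$$\log\|r_{\tau+j+1}\|\ge\tfrac34\Lambda k^j+\log\rho(N)-\nu\log(\eta\|r_\tau\|)\qquad\text{for all }j\ge0.$$

*Proof.* Condition on $\mathcal F_\tau$ and shift time so that $\tau=0$. Define
$$L_t:=\log(\eta\|r_t\|),\qquad G_t:=\frac1{\rho(N)}\int_N\log H(w_t)\,d\rho,\qquad S_t:=\nu L_t+G_t,\qquad\theta:=\frac{2k}{k+1}.$$
We claim that there are $Z_t\ge0$ with $\mathbb E[Z_t\mid\mathcal F_t]\le C$ such that
$$L_{t+1}\ge L_t-Z_t,\tag{3}$$
$$G_{t+1}\ge G_t+(k-1)S_t-Z_t,\tag{4}$$
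$$\log\|r_{t+1}\|\ge L_t+\log\rho(N)+\theta G_t-Z_t.\tag{5}$$
Inductively, these also show that $L_t$ and $G_t$ are almost surely finite.

**Step 1: the residual.** Given $\mathcal F_t$, each of $U_{t+1}$, $V_{t+1}$ and $r_{t+1}$ is a polynomial in $\xi_t$ of degree bounded independently of $t$. Its value at $\xi_t=0$ is its value at time $t$. Hence $\sup_{\xi_t}\|r_{t+1}\|\ge\|r_t\|$, and Lemma B.1(2) gives (3).

**Step 2: the neurons.** The increment of $V$ is $\eta r_t(\xi_t)\langle U_t,\xi_t\rangle^k$. The increment of $U$ in the direction $U_t/|U_t|$ is the same polynomial times $kV_t/|U_t|$. Using $\|F\|\ge\frac12\|F-F(0)\|$ and Lemma B.1(1),
$$\sup_{\xi_t}|V_{t+1}|\ge c\eta\|r_t\||U_t|^k,\qquad\sup_{\xi_t}|U_{t+1}|\ge c\eta\|r_t\||V_t||U_t|^{k-1}.$$
By Lemma B.1(2), $\log H(w_{t+1})$ is at least $(k+1)L_t+k\log H(w_t)$ minus a nonnegative variable of bounded conditional mean. Averaging over $N$ gives (4).

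**Step 3: the output.** Fix $\omega\in\mathbb B$ and set
$$P(b):=y(\omega)-\int h_\omega\big(w_t+b\eta\nabla h_\omega(w_t)\big)\,d\rho,\qquad K(\omega):=\int|\nabla h_\omega(w_t)|^2\,d\rho.$$
Then $\deg P\le k+1$ and $P'(0)=-\eta K(\omega)$. The input $\xi_t=\lambda\omega$ gives $r_{t+1}(\omega)=P(\lambda^kr_t(\lambda\omega))$. As $\lambda$ ranges over $[0,1]$, this argument covers the segment from $0$ to $r_t(\omega)$. Markov's inequality for derivatives of polynomials therefore gives
$$\sup_{\xi_t}\|r_{t+1}\|\ge c\eta\sup_\omega|r_t(\omega)|K(\omega)\ge c\eta\|r_t\|\|K\|.$$
Average $K$ over the unit sphere, then apply the weighted AM–GM inequality and Jensen's inequality:
$$\|K\|\ge c\int\big(|U_t|^{2k}+V_t^2|U_t|^{2k-2}\big)\,d\rho\ge c\int H(w_t)^\theta\,d\rho\ge c\rho(N)e^{\theta G_t}.$$
Lemma B.1(2) now gives (5). Take $Z_t$ to be the sum of the three losses.

**Step 4: iteration.** With probability at least $1-C/\Lambda$, we have $\sum_jk^{-j}Z_j\le\Lambda/16$. On this event, $\sum_{i\le j}Z_i\le\Lambda k^j/16$ for all $j$.

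By (3) and (4), $S_{j+1}\ge kS_j-(\nu+1)Z_j$. Since $(\nu+1)/k\le2$ and $S_0\ge\Lambda$, it follows that $S_j\ge\frac78\Lambda k^j$. Summing (3) and (4), and using $G_0\ge\Lambda-\nu L_0$, gives
$$L_j-Z_j\ge L_0-\tfrac1{16}\Lambda k^j,\qquad G_j\ge\tfrac{13}{16}\Lambda k^j-\nu L_0.$$
Substitute these into (5), using $\theta\ge1$ and $\theta\nu-1=\nu$. □

At finite width, let $\widehat H_{t,\alpha}:=\sup_{\xi_t\in\mathbb B}H(w_{t+1,\alpha})$. This is $\mathcal F_t$-measurable and bounds both $H(w_{t,\alpha})$ and $H(w_{t+1,\alpha})$.

**Corollary C.2 (One neuron suffices).** *Let $A\ge2$ and let $\tau$ be a stopping time. On the event that $\tau<\infty$, $\|g_\tau\|\le\|y\|/2$ and $\max_\alpha\eta^\nu\widehat H_{\tau,\alpha}\ge A$, the run explodes with conditional probability at least $1-C/\log A$.*

*Proof.* We may assume that $A$ is large. For a maximizing neuron, $\widehat H_\tau\le(\sup|V_{\tau+1}|)(\sup|U_{\tau+1}|)^k$. By Lemma B.1(2), (3) and Markov's inequality,
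$$(\eta\|r_{\tau+1}\|)^\nu H(w_{\tau+1})\ge\sqrt A$$
with conditional probability at least $1-C/\log A$. Apply Lemma C.1 at time $\tau+1$ to this neuron alone. □

**Proof of Theorem 4.1.** *Explosion and part 2.* We have $\bar r_0=y$. Given $\Lambda\ge3k$, put
$$R:=\max\Big\{1,\big(e^\Lambda(\eta\|y\|)^{-\nu}\big)^{1/(k+1)}\Big\},\qquad N:=\{w:\ |U|,|V|\in[R,R+1]\}.$$
Lemma C.1 applies at time zero, with $\log\rho(N)\ge-CR^2$. Since $\Lambda$ is arbitrary, explosion is almost sure.

For $\eta\le1$, we have $R^2\le C_\Lambda\eta^{-2/(k-1)}=C_\Lambda k^{t_\eta}$. Thus, with probability at least $1-C/\Lambda$,
$$\log\|\bar r_t\|\ge2k^t-C_\Lambda k^{t_\eta}\qquad(t\ge1).$$
This proves part 2.

*Part 1.* Let $b:=(k+1)(1+\|y\|)$. While all earlier outputs have norm at most one, $(b\eta)^{1/(k-1)}|w_t|\le z_t$, where
$$z_{t+1}=z_t+z_t^k,\qquad z_0=(b\eta)^{1/(k-1)}|w_0|.$$
Put $n:=\lfloor2^{-k}z_0^{1-k}\rfloor$. Induction gives $z_t\le2z_0$ for $t\le n$. For $t>n$, the inequality $1+z_{i+1}\le(1+z_i)^k$ gives
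$$z_t=z_n\prod_{i=n}^{t-1}(1+z_i^{k-1})\le2z_0(1+2z_0)^{k^{t-n}}.$$
Also $k^{-n}\le(n+1)^{-1}\le\min\{1,2^kz_0^{k-1}\}\le2^kz_0$. In both cases, therefore,
$$|w_t|\le2|w_0|\exp\big(Ck^{t-t_\eta}|w_0|^2\big).$$

For $t\le t_\eta-C'$ with $C'$ large, this is at most $2|w_0|e^{|w_0|^2/(8k)}$, which has a finite Gaussian moment of order $2k$. Each step then changes $\bar g$ by at most $C\eta$, so $\|\bar g_t\|\le C\eta t$. For small $\eta$ this is at most one, which closes the induction. □

## D Finite-Width Divergence in Any Dimension

We use a regular-value cone, as in Chizat & Bach (2018). By Sard's theorem, choose a regular value $c_0\in(0,\Phi(\omega_*))$ of $\Phi$ on the unit sphere, and set
$$\Gamma:=\{x\ne0:\Phi(x)\ge c_0|x|^{k+1}\}.$$

**Lemma D.1 (One attempt).** *For each $A\ge2$ there are $p,\delta_0,\epsilon_0,C_A>0$ with the following property. Let*
$$z_{t+1}=z_t+(y(\xi_t)-e_t)\nabla h_{\xi_t}(z_t),\qquad z_0\in\Gamma,\quad|z_0|\le\epsilon_0,$$
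*where $e_t$ is $\mathcal F_{t+1}$-measurable and $|e_t|\le\delta_0$. With probability at least $p$, $H(z_t)\ge A$ for some $t\le C_A|z_0|^{1-k}$.*

*Proof.* Under $\phi_s$, the direction follows a time change of spherical gradient ascent on $\Phi$, and the norm increases inside $\Gamma$. Hence $\phi_{T_\Phi/2}$ maps $\Gamma\cap\{|x|=1\}$ to a compact subset of $\operatorname{int}\Gamma\cap\{1+c<|x|<C_1\}$ for some $c,C_1>0$.

Apply Lemma B.2 to $z_t/|z_0|$ with $\Delta=|z_0|^{k-1}$, taking $\delta_0$ and $\epsilon_0$ small. Except with probability $C\Delta$, after $\lfloor T_\Phi/(2\Delta)\rfloor$ steps the point lies in $\Gamma$ and its norm has grown by a factor in $[1+c,C_1]$.

Repeat until the norm exceeds $\epsilon_0$. The durations sum to at most $C|z_0|^{1-k}$. The conditional failure probabilities sum to at most $C\epsilon_0^{k-1}\le1/2$. On success, the point lies in the compact set
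$$\mathcal K:=\Gamma\cap\{\epsilon_0\le|z|\le C_1\epsilon_0\}.$$

Fix $z=(U,V)\in\mathcal K$. Since $\Phi(z)>0$, some $\xi_*$ in the support of the input law satisfies $y(\xi_*)h_{\xi_*}(z)>0$. Put $u=\langle U,\xi_*\rangle$. A step with input $\xi_*$ and $e_t=0$ preserves the signs of $V$ and $u$, and gives
$$|V'|=|V|+|y(\xi_*)||u|^k,\qquad|u'|=|u|+k|y(\xi_*)||\xi_*|^2|V||u|^{k-1}.$$
Finitely many repetitions give $H\ge|V||u|^k>2A$.

By continuity, $H>A$ still holds for nearby starting points, nearby inputs and small $e_t$. These input sequences have positive probability. A finite cover of $\mathcal K$ makes this probability, the number of steps and $\delta_0$ uniform. □

**Proof of Theorem 4.2.** By passing to subsequences, we may assume that $\eta=\eta_m$ is bounded below or tends to zero. In the first case, $\|g_0\|\to0$ and $\max_\alpha H(w_{0,\alpha})\to\infty$ in probability, so Corollary C.2 applies at time zero.

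Suppose $\eta\to0$. Fix $A\ge2$, and let $\tau$ be the first time that $\max_\alpha\eta^\nu\widehat H_{t,\alpha}\ge A$. It suffices to show that $\tau<\infty$ and $\|g_\tau\|=o(1)$ with high probability. We then apply Corollary C.2 and let $A\to\infty$.

Choose $\lambda>\nu$ and $R_*>1$ with $\lambda R_*^2<1/\gamma$. Put
$$\ell:=\sqrt{2\lambda\log(1/\eta)},\qquad\Delta:=\eta\ell^{k-1}\to0,$$
and fix $T_\Phi R_*^{1-k}<s_-<s_+<T_\Phi$. The variables $w_t/\ell$ satisfy the recursion of Lemma B.2 with $e_t=g_t(\xi_t)$.

**Step 1: the output stays small.** We show that, with high probability,
$$\|g_t\|\le\ell^{-1/2}\qquad\text{for all }t\le\min\{\tau,s_+/\Delta\}.\tag{6}$$
At time zero, $\|g_0\|=O_{\mathbb P}(m^{-1/2})$, while $\ell=O(\sqrt{\log m})$. Suppose that the bound holds before a time $t\ge1$ in this range.

If $|w_0|\le\ell$, then (2) and Lemma B.2 give $|w_i|\le C\ell$ for $i\le t$. Consequently $|w_{i+1}|\le(1+C\Delta)|w_i|$ for $i<t$, so $|w_i|\le C|w_0|$. The output of this neuron has changed by at most $C\eta t|w_0|^{2k}\le C\ell^{1-k}|w_0|^{2k}$.

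The remaining neurons form an expected fraction $\eta^{\lambda+o(1)}$ of the network. Since $1\le t\le\tau$, each has $H\le A\eta^{-\nu}$ at times $0$ and $t$. Hence
$$\|g_t\|\le\|g_0\|+O_{\mathbb P}(\ell^{1-k})+O_{\mathbb P}(\eta^{\lambda-\nu+o(1)}).$$
The right side does not depend on $t$ and is $o_{\mathbb P}(\ell^{-1/2})$. This proves (6).

**Step 2: repeated attempts.** Fix $n$. For $0\le j\le n$, let $s_j:=s_-+j(s_+-s_-)/n$ and $t_j:=\lfloor s_j/\Delta\rfloor$. Choose $M$ with $C_A(M/2)^{1-k}<(s_+-s_-)/(2n)$, and put
$$R_j:=(M^{1-k}+s_j/T_\Phi)^{-1/(k-1)}<R_*.$$
Then $\phi_{s_j}(R_j\omega_*)=M\omega_*$. A small closed ball $D_j\subset\{|x|<R_*\}$ around $R_j\omega_*$ is therefore mapped into $\operatorname{int}\Gamma\cap\{M/2<|x|<2M\}$.

The expected number of neurons with $w_0/\ell\in D_j$ is at least $cm\eta^{\lambda R_*^2}$. This tends to infinity because $m\ge\eta^{-1/\gamma}$. So every $D_j$ is occupied with high probability.

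Let $\mathcal E_j\in\mathcal F_{t_j}$ be the event that:

- $\tau>t_j$;
- $\|g_t\|\le\ell^{-1/2}$ for all $t\le t_j$;
- some neuron has $w_{t_j}\in\Gamma$ and $M\ell/2\le|w_{t_j}|\le2M\ell$.

By (6) and Lemma B.2, $\mathbb P(\tau>t_n)\le\mathbb P(\bigcap_j\mathcal E_j)+o(1)$.

On $\mathcal E_j$, apply Lemma D.1 from time $t_j$ to $z=\eta^{1/(k-1)}w$ for this neuron, with $e_t=g_t(\xi_t)\mathbf 1\{\|g_t\|\le\delta_0\}$. Its initial norm tends to zero, and the choice of $M$ makes the attempt end by time $t_{j+1}$.

On $\mathcal E_{j+1}$, this process agrees with the rescaled true neuron, so $H(z_t)=\eta^\nu H(w_t)<A$ throughout the attempt. Thus $\mathcal E_{j+1}$ requires failure, and $\mathbb P(\mathcal E_{j+1}\mid\mathcal F_{t_j})\le1-p$ on $\mathcal E_j$. Therefore
$$\limsup_m\mathbb P(\tau>s_+/\Delta)\le(1-p)^n.$$
Since $p$ does not depend on $n$, this limit is zero. Together with (6), this completes the proof. □

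## E The Sharp Threshold for Scalar Inputs

Put $h(w):=VU^k$. Changing the sign of $V$ lets us assume $\beta>0$. The symmetry $(U,V)\mapsto(-U,(-1)^kV)$ lets us assume $U_{0,\alpha}>0$ for all $\alpha$. Writing $g_t=q_t\xi^k$, we have
$$w_{t+1}=w_t+a_t\nabla h(w_t),\qquad a_t=\eta\xi_t^{2k}(\beta-q_t),\qquad s_t:=\sum_{i<t}a_i.\tag{7}$$

Let $\psi_s$ be the flow of $\dot w=\nabla h(w)$, with blow-up time $T(w)\in(0,\infty]$. Along it, $V$ increases and the balance $I=U^2-kV^2$ is conserved (cf. Du et al., 2018). For $U,V>0$,
$$T(w)=\int_V^\infty(kv^2+I)^{-k/2}\,dv,$$
which is smooth there. The maximizing direction is $\omega_*=(\sqrt k,1)/\sqrt{k+1}$, and
$$T_0:=T(\omega_*)=\frac{(k+1)^{(k-1)/2}}{(k-1)k^{k/2}}.$$

We use two estimates:
$$\frac{T_0}{T(w)-s}\le|\psi_s(w)|^{k-1}\le C\Big(|w|^{k-1}+\frac1{T(w)-s}\Big),\tag{8}$$
$$\psi_s(w)/|\psi_s(w)|\to\omega_*\quad\text{uniformly as }|\psi_s(w)|/|w|\to\infty.\tag{9}$$
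The lower bound in (8) is (2) applied to $h$. For the upper bound, once $V_s\ge2|w|$, conservation gives $U_s\ge V_s$. Then $\dot V\ge V^k$, so $T(w)-s\le V_s^{1-k}$. Combine this with $V_s\ge-|w|$ and $|I|\le k|w|^2$. These last two inequalities also give (9).

In this appendix, $\ell:=\sqrt{2\log m}$. Let $T_*\le T_{**}$ be the two smallest values of $T(w_{0,\alpha})$, and let $w_t^*$ be the neuron attaining $T_*$.

**Lemma E.1 (Gap between blow-up times).** *We have $\ell^{k-1}T_*\to T_0$ in probability, and $T_{**}\ge(1+\ell^{-3})T_*$ with high probability.*

*Proof.* By homogeneity, $X:=(T_0/T(w_0))^{1/(k-1)}=|w_0|\zeta$, where $\zeta\in[0,1]$ depends only on the direction. Continuity at $\omega_*$ shows that $\zeta$ has essential supremum one. Thus
$$F(x):=\mathbb P(X>x)=\mathbb Ee^{-x^2/(2\zeta^2)}=e^{-(1+o(1))x^2/2},$$
which proves the first claim.

Jensen's inequality gives $F((1+u)x)\ge F(x)^{(1+u)^2}$ for $u>0$. With high probability, the second largest sample $x$ is positive and satisfies $F(x)\ge m^{-2}$. Given this sample, the largest has the law of $X$ conditioned on $X>x$. It exceeds $(1+\ell^{-3})x$ with probability at least $m^{-6\ell^{-3}}\to1$. □

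**Lemma E.2 (The discrete race).** *Fix $A\ge1$, assume $\eta\le m^{-1/(2\nu)}$, and put $\bar h:=\min\{A\eta^{-\nu},2\beta m\}$. With high probability over the initialization, the following holds for every $n$ and all steps $a_0,\dots,a_{n-1}\in[0,2\beta\eta]$ such that $h(w_t^*)\le\bar h$ for $t<n$. Let $t_1$ be the first time, if any, with $s_t\ge(1-\ell^{-4})T_*$. For $t\le n$:*

1. *$s_t\le(1+\ell^{-3}/2)T_*$;*
2. *$|w_t^*|\le\ell^C$ up to time $t_1$, $h(w_t^*)$ is positive and nondecreasing from $t_1$ on, and $|w_t^*|^{k+1}\le C_A\bar h$ throughout;*
3. *the other neurons satisfy $m^{-1}\sum_{\alpha\ne*}\max_{i\le n}|w_{i,\alpha}|^{2k}\le C$, and $q_t=h(w_t^*)/m+O(\ell^{1-k})$.*

*Proof.* Assume the conclusions of Lemma E.1 and $\max_\alpha|w_{0,\alpha}|\le2\ell$.

**Euler error.** Consider any neuron and any time $t$ with
$$s_t\le\min\{2T_*,\ T(w_0)-\ell^{-4}T_*/2\}.\tag{10}$$
By (8), its flow is bounded by $\ell^C$ up to time $s_t$, so the local error at step $i$ is at most $\ell^Ca_i^2$. Within distance one of $\psi_{s_i}(w_0)$, the Lipschitz constant of $\nabla h$ is at most $C(\ell^{k-1}+(T(w_0)-s_i)^{-1})$. The sum of these constants, weighted by $a_i$, is at most
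$$C+C\int_0^{s_t}\frac{ds}{T(w_0)-s}\le C\log\ell.$$
Induction and Gronwall's inequality give $|w_t-\psi_{s_t}(w_0)|\le\ell^C\eta=o(1)$.

**The leading neuron.** Condition (10) holds for $w^*$ up to time $t_1$. If $t_1\le n$, then (8) and (9) give, at that time,
$$V>0,\qquad V^{1-k}\le C\ell^{-4}T_*,\qquad u:=U/V=\sqrt k+o(1).$$
With $b:=a_tU^{k-1}$, each later step satisfies exactly
$$V'=V(1+bu),\qquad U'=U(1+kb/u),\qquad u'-\sqrt k=(u-\sqrt k)\frac{1-\sqrt k\,b}{1+bu}.$$
While $u$ is near $\sqrt k$, the bound $h\le A\eta^{-\nu}$ gives $b\le C_A$. The last fraction has modulus at most one whenever $b(\sqrt k-u)\le2$. By induction, $|u-\sqrt k|$ never increases. Both coordinates are nondecreasing, and each step multiplies them by at most $C_A$. This proves item 2.

Since $u\ge1$, we have $V'\ge V+a_tV^k$. The steps taken while $V\in[v,2v)$ therefore have total length at most $v^{1-k}+2\beta\eta$. Before time $n$ we have $V^{k+1}\le2\beta m$, so there are $O(\log m)$ such ranges. Hence
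$$s_n-s_{t_1}\le C\ell^{-4}T_*+C\eta\log m,$$
which proves item 1.

**The other neurons.** By item 1 and Lemma E.1, they satisfy (10) and are bounded by $\ell^C$. For a small constant $c$, those with $|w_0|\le c\ell$ satisfy $(k+1)2^ks_n|w_0|^{k-1}\le1$. Induction then gives $|w_t|\le2|w_0|$ for them. The rest form an expected fraction $m^{-c^2}$ of the network.

This proves the moment bound in item 3. The contribution of these neurons to $q_t$ starts at $O_{\mathbb P}(m^{-1/2})$ and changes by at most $Cs_n=O(\ell^{1-k})$. □

**Proof of Theorem 4.3.** *Part 1.* By Theorem 4.2 and passage to subsequences, assume $\eta\le m^{-1/(2\nu)}$. Fix $A\ge2$. For large $m$, we have $\bar h=A\eta^{-\nu}=o(m)$. Let $\tau$ be the first time that $h(w_t^*)>\bar h$.

Induction with Lemma E.2 gives $q_t=o(1)$ for all $t\le\tau$, and hence
$$\tfrac12\beta\eta\xi_t^{2k}\le a_t\le2\beta\eta.$$
Since $\sum_t\xi_t^{2k}=\infty$ almost surely, item 1 forces $\tau<\infty$. Apply Corollary C.2 and let $A\to\infty$.

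*Part 3.* We have $t_*\to\infty$. By the law of large numbers and Lemma E.1, for each fixed $u>0$,
$$\beta\eta\sum_{i<ut_*}\xi_i^{2k}=(u+o_{\mathbb P}(1))T_*.\tag{11}$$
Take $A=1$. Suppose $t\le(1-\epsilon)t_*$, and that $|q_i|\le C\ell^{1-k}$ and $|w_i^*|\le\ell^C$ for $i<t$. Then (11) gives $s_t\le(1-\epsilon/2)T_*$, so $t_1$ has not been reached. Lemma E.2 gives the same two bounds at time $t$. Induction proves part 3.

*Part 2.* Take $A=1$ and $c_*\le1/(2\beta)$, so that $\bar h=2\beta m$. We prove by induction that
$$-\beta\le q_t<\beta,\qquad h(w_t^*)\le2\beta m.$$
These hold initially with high probability. If they hold before time $n$, Lemma E.2 applies and gives
$$|q_n-q_{n-1}|\le\frac{Ca_{n-1}}m\sum_\alpha\max_{i\le n}|w_{i,\alpha}|^{2k}\le C\eta m^{1/\nu}(\beta-q_{n-1}).$$
Here we used $\frac{2k}{k+1}-1=\frac1\nu$, and $C$ does not depend on $c_*$. Choose $c_*$ with $Cc_*^{1/\nu}\le1/2$. Then $q_n<\beta$, and items 2 and 3 give the other two bounds.

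Consequently, the weights are bounded and $\sum_ta_t<\infty$, so the weights converge. Since $\sum_t\xi_t^{2k}=\infty$, (7) forces $q_t\to\beta$.

Finally, items 2 and 3 give $q_i\le q_t+o(1)$ uniformly over $i\le t$. Suppose $q_t<\beta-\epsilon$ for some $t\ge(1+\epsilon)t_*$. Then $\beta-q_i\ge\epsilon/2$ for all $i\le t$. For any fixed $\epsilon'\in(0,1)$, the proof of part 3 gives $q_i=o(1)$ up to time $(1-\epsilon')t_*$. By (11),
$$s_t\ge\Big(1-\epsilon'+\frac{\epsilon^2}{2\beta}-o(1)\Big)T_*.$$
For small $\epsilon'$, this contradicts item 1. □

## F Proof of the Clipped-Initialization Theorem

We keep the reductions and flow notation of Appendix E. Let $\bar\rho$ be the clipped Gaussian law and $\rho_m$ its empirical measure. Every neuron has $T(w_0)\ge T_B:=T_0B^{1-k}$.

**Step 1: the target is reached before blow-up.** The law $\bar\rho$ gives mass at least $c\epsilon$ to the boundary arc of length $\epsilon$ centered at $B\omega_*$. On this arc, $T\le T_B+C\epsilon$. By (8) and (9), these neurons have $h(\psi_{T_B-\epsilon}(w_0))\ge c\epsilon^{-\nu}$ for small $\epsilon$. Since $h$ increases along the flow, every neuron has $h\ge-B^{k+1}$. Thus
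$$\int h(\psi_{T_B-\epsilon}(w_0))\,d\bar\rho\ge c\epsilon^{1-\nu}-B^{k+1}\longrightarrow\infty\qquad(\epsilon\downarrow0).$$

Fix $\bar s<T_B$ at which this integral is at least $\beta+2$. By Hoeffding's inequality, except with probability $Ce^{-cm}$, both $\rho=\bar\rho$ and $\rho=\rho_m$ satisfy
$$|q_0|\le\beta/2,\qquad\int h(\psi_{\bar s}(w_0))\,d\rho\ge\beta+1,\qquad\rho(U,V\ge B/2)\ge c.$$

**Step 2: convergence.** Fix $s'\in(\bar s,T_B)$. While the steps lie in $[0,2\beta\eta]$ and $s_t\le s'$, all neurons are uniformly bounded and lie within $C\eta$ of their flows. Define
$$J(w,a):=\frac{h(w+a\nabla h(w))-h(w)}a,\qquad K_t:=\int J(w_t,a_t)\,d\rho.$$
Here $J$ is a polynomial, with $J(w,0)=|\nabla h(w)|^2\ge U^{2k}$. Neurons with $U,V\ge B/2$ keep this property. Hence $c_1\le K_t\le C$ for some $c_1>0$ and all small $\eta$. With $\eta_t:=\eta\xi_t^{2k}$,
$$\beta-q_{t+1}=(1-\eta_tK_t)(\beta-q_t).\tag{12}$$

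By induction, $q_t$ is nondecreasing and stays below $\beta$, so the steps remain in $[0,2\beta\eta]$. The clock never reaches $\bar s$: at the first such time we would have $s_t\le s'$ and $q_t\ge\beta+1-C\eta>\beta$. Therefore $\sum_ta_t\le\bar s$, and (12) gives $q_t\to\beta$ almost surely.

**Step 3: comparison.** Condition on the inputs, and use bars for the infinite-width run. Put
$$e_t:=|q_t-\bar q_t|,\qquad\Sigma_t:=\sum_{i<t}\eta_ie_i,\qquad\varepsilon_t:=\Big|\int J(\bar w_t,\bar a_t)\,d(\rho_m-\bar\rho)\Big|.$$
Since $|a_i-\bar a_i|=\eta_ie_i$, Gronwall's inequality gives $|w_t-\bar w_t|\le C\Sigma_t$ for a common initial neuron. Hence $|K_t-\bar K_t|\le C(\Sigma_t+e_t)+\varepsilon_t$. Subtracting the two versions of (12) gives
$$e_{t+1}\le(1-c_1\eta_t)e_t+\bar a_t|K_t-\bar K_t|.$$
Thus $Y_t:=e_t+c_1\Sigma_t$ satisfies $Y_{t+1}\le(1+C\bar a_t)Y_t+\bar a_t\varepsilon_t$. Since $\sum_t\bar a_t\le\bar s$,
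$$\sup_te_t\le C\Big(e_0+\sum_t\bar a_t\varepsilon_t\Big).$$

Each of $e_0$ and $\varepsilon_t$ is the absolute value of an average of $m$ bounded, centered, independent variables. Each therefore has sub-Gaussian norm at most $Cm^{-1/2}$. The coefficients $\bar a_t$ are deterministic given the inputs, so the triangle inequality gives the same bound for the right side. Its tail bound proves Theorem 6.1. □
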